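# Minimax Limits of Doubly Robust Instrumental Variable Estimation in Time-to-Event Data: Sharp Rates and a Square-Root Cost of Adaptation When Censoring Excludes the Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the doubly robust instrumental variable (IV) estimator of Li, Talisa and Chang (2025), we determine how accurately an average treatment effect on cumulative incidence can be estimated from black-box nuisance fits. We assume a binary instrument with no additive instrument–confounder interaction, continuous time, and censoring that depends only on treatment and covariates. Errors are measured in total variation over time and in mean square over covariates. The remainder of the efficient estimator multiplies the censoring error by the error of the confounded outcome and treatment regressions. We show that the second factor can be replaced by the error of the instrument model plus that of the counterfactual survival curves. We then prove three lower bounds at any interior fit with atomless covariates and confounding among censored patients. First, the best of these two estimators and the plug-in estimator attains the minimax rate. Second, the data cannot choose between them: if one knows only that the smaller remainder bound is at most $n^{-1/2}$, the minimax rate is $n^{-1/4}$. Third, where only the new remainder is negligible, the minimax variance exceeds the efficiency bound. We find it exactly when the usual product is of larger order than $n^{-1/2}$.

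## 1. Introduction

IV methods allow treatment effects on survival to be estimated when confounders are missing from the records. Li, Talisa and Chang (2025) estimate the average treatment effect (ATE) on the cumulative incidence function (CIF), extending Wang and Tchetgen Tchetgen (2018) to censored outcomes. Their remainder, like that of Lee, Kennedy and Mitra (2023) for the local effect, contains the product of the censoring error and the error of the observed CIF. Under confounding, the observed CIF reflects both the disease and the selection of patients into treatment. If prescribing and loss to follow-up are hard to model, both factors can be large even when the counterfactual curves are simple.

We ask whether this product is necessary, using the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023). For the unconfounded ATE, the usual doubly robust estimator is minimax in that framework (Jin and Syrgkanis, 2024). Liu, Mukherjee and Robins (2026) note that, in the standard examples, one estimator serves for all nuisance error levels. Improvements on the standard remainder are known for partially linear models (Jin, Mackey and Syrgkanis, 2025; Gu et al., 2026). Young and Shah (2024) study the conflict between robustness and efficiency in semiparametric regression. These results do not cover the censored IV problem.

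We make three contributions, under the assumptions of Sections 3–5: (1) we give an estimator whose remainder omits the usual censoring product, and we find the minimax rate; (2) we show that not knowing which nuisances are accurate turns a remainder $\rho$ into $\sqrt\rho$, a loss attained by a tuning-free estimator; and (3) we show that the usual product condition remains necessary for efficiency, although it is unnecessary for root-$n$ estimation.

Several ingredients are established. We use the augmented censoring transformation of Robins and Rotnitzky (1992). Differencing the instrument arms before forming survival curves goes back to Baker (1998) and Frandsen (2015), and Xia, Zhan and Zhang (2022) augment an IV-weighted Kaplan–Meier estimator. Our two least favorable constructions correspond to ordinary ignorability and to the latent ignorability of Frangakis and Rubin (1999).

Sections 2 and 3 describe the model. Section 4 presents the estimators, Section 5 the lower bounds, and Section 6 two examples. Section 7 concludes. All proofs are in the Supplementary Materials.

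## 2. Setting and Notation

### 2.1 Time-to-event outcomes

We observe $n$ independent copies of $(X,Z,A,\tilde T,\Delta)\sim P$. Here $X\in\mathbb R^p$ contains covariates, the instrument $Z$ and treatment $A$ are binary, $\tilde T=T\wedge C$, and $\Delta=1(T\le C)$. The confounder $U$ is unobserved. Follow-up ends at a fixed time $t$, and later times are coded as $\infty$. All measures on the time axis $(0,t]\cup\{\infty\}$ are assumed to have no atoms in $(0,t]$.

For a finite signed measure $\nu$, let $|\nu|$ be its total variation norm, $\nu(s)=\nu((0,s])$, and $S_\nu(s)=\nu((s,\infty])$. For positive $\nu$ with $S_\nu(t)>0$, define
$$
\Lambda_\nu(ds)=\frac{\nu(ds)}{S_\nu(s)},\qquad u_\nu(s)=\frac{S_\nu(t)}{S_\nu(s)},\qquad M^j_\nu(ds)=N^j(ds)-1(\tilde T\ge s)\Lambda_\nu(ds),
$$
where $N^j(s)=1(\tilde T\le s,\Delta=j)$. Let $\mathcal K(\nu,G)$ be the image of $\nu\otimes G$ under $(T,C)\mapsto(\tilde T,\Delta)$. The map $\mathcal K$ is bilinear.

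### 2.2 Causal estimand

Let $F^a$ be the conditional law of the potential event time $T^a$ given $X$. The ATE is
$$
\Psi(P)=E(\Psi_X),\qquad \Psi_X=F^1(t)-F^0(t).
$$
Suppressing $X$ on the left, the other nuisances are
$$
\gamma_z=\Pr(Z=z\mid X),\qquad \delta=E(A\mid Z=1,X)-E(A\mid Z=0,X),
$$
$$
\mu_{az}=\Pr(A=a,T\in\cdot\mid Z=z,X),\qquad G_a=\Pr(C\in\cdot\mid A=a,X).
$$
The measures $\mu_{az}$ combine the treatment probabilities and the confounded CIFs.

## 3. Identification of Average Treatment Effect

We assume the following throughout.

- **Assumption A1 (Consistency and exclusion).** $T=T^A$.
- **Assumption A2 (Relevance).** $\delta>0$.
- **Assumption A3 (Positivity).** $\gamma_z$, $|\mu_{az}|$, $S_{G_a}(t)$ and $S_{F^a}(t)$ are positive.
- **Assumption A4 (Censoring).** $C\perp(T,Z)\mid(A,X)$.
- **Assumption A5 (Exchangeability).** $T^a\perp(Z,A)\mid(X,U)$ and $Z\perp U\mid X$.
- **Assumption A6 (No interaction).** $E(A\mid Z=1,X,U)-E(A\mid Z=0,X,U)=\delta$.

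This is the first of the two identifying models of Li et al. (2025). Assumption A4 strengthens their condition $T\perp C\mid(A,X)$ by also excluding $Z$ from censoring. It holds in all their simulation designs, and our improvement depends on it.

**Theorem 1.** *Under A1–A6, with $B_a=\mu_{a,1-a}$,*
$$
\mu_{az}=B_a+1(z=a)\,\delta F^a,\qquad 0\le B_a\le(1-\delta)F^a,\qquad |B_0|+|B_1|=1-\delta, \tag{1}
$$
$$
\Pr\{Z=z,A=a,(\tilde T,\Delta)\in\cdot\mid X\}=\gamma_z\,\mathcal K(\mu_{az},G_a). \tag{2}
$$
*All these components are identified. Conversely, any components satisfying (1), A2 and A3 arise from a causal model satisfying A1–A6.*

The identification is standard (Wang and Tchetgen Tchetgen, 2018). The converse ensures that our lower bounds use only valid causal models. Write $\mathcal M$ for the resulting set of observed-data laws.

## 4. Proposed Estimator

### 4.1 The initial fit and a plug-in estimator

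Let $\hat P\in\mathcal M$ be an initial fit, obtained from independent data and treated as fixed. Its components carry hats. We require it to be interior.

- **Condition C1.** For some $c>0$ and all $x,a,z$,
$$
\min\{\hat\gamma_z,\hat\delta,S_{\hat G_a}(t)\}\ge c,\qquad c\le\hat F^a(t)\le1-c,\qquad c\hat F^a\le\hat B_a\le(1-\hat\delta-c)\hat F^a.
$$

The errors at covariate value $x$ are
$$
d_\gamma=|\gamma_1-\hat\gamma_1|,\qquad d_\delta=|\delta-\hat\delta|,\qquad d_F=\max_a|F^a-\hat F^a|,
$$
$$
d_G=\max_a|G_a-\hat G_a|,\qquad d_\mu=\max\{d_\delta,\ d_F,\ \max_a|B_a-\hat B_a|\}.
$$
By (1) and C1, $d_\mu$ is comparable to $\max_{a,z}|\mu_{az}-\hat\mu_{az}|$.

A *radius vector* is $\epsilon=(\epsilon_\gamma,\epsilon_\delta,\epsilon_F,\epsilon_G,\epsilon_\mu)\in[0,1]^5$ with $\max(\epsilon_\delta,\epsilon_F)\le\epsilon_\mu$. Define
$$
\mathcal P(\epsilon)=\left\{P\in\mathcal M:\ \|d_j\|_{L^2(\hat P_X)}\le\epsilon_j\text{ for all }j,\ \ \left|dP_X/d\hat P_X-1\right|\le n^{-1/4}\right\}.
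$$
The last restriction localizes the covariate law. None of our estimators uses $\hat P_X$.

The plug-in estimator is $\hat\Psi_{\rm pi}=\mathbb P_n\hat\Psi_X$. Its bias on $\mathcal P(\epsilon)$ is $O(\epsilon_F)$.

### 4.2 Two one-step estimators

Let $R=1(T\le t)$ and $\hat m=E_{\hat P}(R-\hat\Psi_XA\mid Z,X)$. By (1), $\hat m$ does not depend on $Z$. For a working event-time measure $H$, put
$$
Y_H=1-u_H(0)+\int_0^t\frac{u_H(s)}{S_{\hat G_A}(s)}M^1_H(ds),\qquad
\phi_H=\hat\Psi_X+\frac{2Z-1}{\hat\gamma_Z\hat\delta}\,(Y_H-\hat\Psi_XA-\hat m).
$$

Taking $H=\hat\mu_{AZ}$ gives $\phi_{\rm obs}$ and the estimator $\hat\Psi_{\rm obs}=\mathbb P_n\phi_{\rm obs}$. This is the estimator of Li et al. with the censoring adjustment stratified by treatment, as in Lee et al. (2023). Stratification is needed because censoring may depend on $A$. The efficiency bound at $\hat P$ is $V=\operatorname{Var}_{\hat P}(\phi_{\rm obs})$; see Section S6.

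Taking the counterfactual law $H=\hat F^A$ gives $\phi_{\rm cf}$ and $\hat\Psi_{\rm cf}=\mathbb P_n\phi_{\rm cf}$. Under confounding, this working curve is generally wrong within each instrument arm. However, the bias contributed by $B_a$ is the same in both arms and cancels in their difference.

**Theorem 2.** *Under C1, both scores are bounded. There is $K$, depending only on $c$, such that for $P\in\mathcal P(\epsilon)$,*
$$
|E_P\phi_{\rm obs}-\Psi(P)|\le K\{\epsilon_\gamma\epsilon_\mu+\epsilon_\delta\epsilon_F+\epsilon_G\epsilon_\mu\}, \tag{3}
$$
$$
|E_P\phi_{\rm cf}-\Psi(P)|\le K\{\epsilon_\gamma\epsilon_\mu+\epsilon_\delta\epsilon_F+\epsilon_G(\epsilon_F+\epsilon_\gamma)\}. \tag{4}
$$
*Moreover, $\operatorname{Var}_{\hat P}(\phi_{\rm cf})=V+\Gamma$, where*
$$
\Gamma=E_{\hat P}\left[(1-\Delta)\left\{\frac{u_{\hat\mu_{AZ}}(\tilde T)-u_{\hat F^A}(\tilde T)}{\hat\gamma_Z\,\hat\delta\,S_{\hat G_A}(\tilde T)}\right\}^2\right]. \tag{5}
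$$

If the instrument probabilities are known, (4) becomes $K\epsilon_F(\epsilon_\delta+\epsilon_G)$. The error of the confounded regressions then disappears from the bound.

### 4.3 Estimation of nuisances

The bound (4) is useful because $F^a$ can be fitted without first fitting $\mu$, $\delta$ or $G$. Suppose $F^a$ has a bounded hazard $\ell^a$. Take the signed weights $v_a=1(A=a)(2a-1)(2Z-1)/\gamma_Z$ of Abadie (2003). By (1) and (2), every bounded candidate $\ell(s,x)$ satisfies
$$
E\left[v_a\left\{\int_0^t\ell^2\,1(\tilde T\ge s)\,ds-2\int_0^t\ell\,dN^1\right\}\right]
=E\left[\delta\int_0^t(\ell-\ell^a)^2S_{F^a}S_{G_a}\,ds\right]+\text{constant}.
$$
Thus $\ell^a$ minimizes a least-squares criterion that requires only $\gamma$.

## 5. Minimax Lower Bounds

For a class $\mathcal P$, define
$$
\mathfrak R_n(\mathcal P)=\inf_{\tilde\Psi}\sup_{P\in\mathcal P}\left[E_P\{\tilde\Psi-\Psi(P)\}^2\right]^{1/2}.
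$$
The infimum is over all estimators, including those that use $\hat P$ and $\mathcal P$. Implied constants depend only on $\hat P$.

- **Condition C2.** $\hat P_X$ is atomless and $\Gamma>0$.

By (5), $\Gamma>0$ means that some patients are censored at times when their observed and counterfactual chances of surviving to $t$ differ. It therefore requires both censoring and confounding.

### 5.1 The optimal remainder

The smaller of the two bounds in Theorem 2 is proportional to
$$
r(\epsilon)=\epsilon_\gamma\epsilon_\mu+\epsilon_\delta\epsilon_F+\epsilon_G\min(\epsilon_\mu,\ \epsilon_F+\epsilon_\gamma).
$$

**Theorem 3.** *Under C1 and C2, for every $n$ and every radius vector with $\epsilon_F\ge n^{-1/2}$,*
$$
\mathfrak R_n\{\mathcal P(\epsilon)\}\asymp n^{-1/2}+\min\{\epsilon_F,\ r(\epsilon)\}.
$$
*One of $\hat\Psi_{\rm pi}$, $\hat\Psi_{\rm obs}$ and $\hat\Psi_{\rm cf}$ attains this rate.*

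### 5.2 The cost of adaptation

Choosing the estimator in Theorem 3 requires knowledge of the radii. Suppose instead that we know only that one of the two remainder bounds is small. The relevant class is
$$
\mathcal U(\rho)=\bigcup_{\epsilon:\,r(\epsilon)\le\rho}\mathcal P(\epsilon).
$$

**Theorem 4.** *Assume C1 and C2.*

*(a) For every $n$ and any two radius vectors $\epsilon,\epsilon'$,*
$$
\mathfrak R_n\{\mathcal P(\epsilon)\cup\mathcal P(\epsilon')\}\gtrsim\min(\epsilon_F,\ \epsilon_G\epsilon_\mu,\ \epsilon'_G\epsilon'_\gamma).
$$

*(b) For every $n$ and $\rho\in[0,1]$,*
$$
\mathfrak R_n\{\mathcal U(\rho)\}\asymp n^{-1/2}+\sqrt\rho.
$$
*The median of $\hat\Psi_{\rm pi}$, $\hat\Psi_{\rm obs}$ and $\hat\Psi_{\rm cf}$ attains this rate simultaneously for all $\rho$.*

At $\rho=n^{-1/2}$, each neighborhood in the union permits root-$n$ estimation, while the union permits only $n^{-1/4}$. Confounding is essential here. If $\hat B_a$ is proportional to $\hat F^a$ for both $a$, the two one-step estimators coincide and attain $n^{-1/2}+\rho$.

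### 5.3 The cost in efficiency

**Theorem 5.** *Fix $\hat P$ satisfying C1 and C2. Let the radii tend to zero with*
$$
\sqrt n\min(\epsilon_\delta,\epsilon_F)\to\infty,\qquad \sqrt n\,r(\epsilon)\to0,\qquad \sqrt n\,\epsilon_G\epsilon_\mu\to\lambda\in[0,\infty].
$$

*(a) The quantity $n\mathfrak R_n^2\{\mathcal P(\epsilon)\}$ tends to $V$ if $\lambda=0$ and to $V+\Gamma$ if $\lambda=\infty$. For $0<\lambda<\infty$, its limit points lie in*
$$
\left[V+\frac{\Gamma\lambda^2}{\lambda^2+K},\ \ V+\frac{\Gamma\lambda^2}{\lambda^2+K^{-1}}\right],
$$
*where $K\ge1$ depends only on $\hat P$.*

*(b) Suppose $\lambda=\infty$ and $\tilde\Psi$ is efficient at $\hat P$, meaning that $\tilde\Psi=\mathbb P_n\phi_{\rm obs}+o_{\hat P}(n^{-1/2})$. Then, for every finite $L$,*
$$
\sup_{P\in\mathcal P(\epsilon)}P\{\sqrt n\,|\tilde\Psi-\Psi(P)|>L\}\to1.
$$

## 6. Examples

### 6.1 Exchanging two error rates

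Fix $\hat P$ satisfying C1 and C2. Let $\epsilon_\delta=\epsilon_F=n^{-1/3}$ and $\epsilon_G=n^{-1/6}$. Theorems 2, 3 and 4(a) give:

| Knowledge of $(\epsilon_\gamma,\epsilon_\mu)$ | Minimax rate | Attained by |
|---|---|---|
| $(n^{-1/3},n^{-1/6})$ | $n^{-1/2}$ | $\hat\Psi_{\rm cf}$ |
| $(n^{-1/6},n^{-1/3})$ | $n^{-1/2}$ | $\hat\Psi_{\rm obs}$ |
| One of these, unknown which | $n^{-1/3}$ | $\hat\Psi_{\rm pi}$ |

In the last row, no bias correction improves on the plug-in rate. Since the efficient estimator is root-$n$ consistent in the second row, its worst-case error in the first is of order $n^{-1/3}$.

### 6.2 An unbounded variance ratio

Let $X$ be atomless and independent of all other variables. Let $Z$ and $U$ be independent fair binary variables. For constants $\delta,\zeta,p_0\in(0,1)$, set
$$
\Pr(A=1\mid Z,U)=\delta Z+(1-\delta)U,\qquad \Pr(T^a\le t\mid U)=\tfrac12\{1+\zeta(2U-1)\}.
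$$
Finite event times are uniform on $(t/2,t]$. Independently, $C=\infty$ with probability $p_0$, and otherwise $C$ is uniform on $(0,t/2]$. Take this law as $\hat P$. It satisfies C1 and C2.

Here $Y_{\hat F^A}=1/2+\Delta(R-1/2)/p_0$ and $\operatorname{Var}\{E(U\mid A,Z)\}=(1-\delta)/\{4(1+\delta)\}$. Hence
$$
V+\Gamma=\frac1{p_0\delta^2},\qquad \frac{V}{V+\Gamma}=1-(1-p_0)\zeta^2\,\frac{1-\delta}{1+\delta}.
$$
The minimax variance in Theorem 5 can therefore be an arbitrarily large multiple of the efficiency bound.

## 7. Discussion

When censoring excludes the instrument, there are two ways to protect against censoring error. One relies on the confounded regressions. The other relies on the instrument model and the counterfactual curves. With a randomized instrument, the second always has the smaller or equal remainder bound, at variance cost $\Gamma$. With an observational instrument such as physician preference, either can be better, and choosing between them requires outside knowledge.

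Our neighborhoods allow errors that are arbitrarily irregular in the covariates, so known smoothness could permit faster rates. The lower bounds persist under weaker norms in time, while the upper bounds are proved for total variation. We have not treated the second identifying model of Li et al., which assumes homogeneous treatment effects. For $0<\lambda<\infty$, Theorem 5 bounds the minimax variance without determining it.

## Supplementary Materials

### S1. Proof of Theorem 1

By A1 and A5,
$$
\mu_{az}=E\{\Pr(A=a\mid Z=z,X,U)\Pr(T^a\in\cdot\mid X,U)\mid X\}.
$$
By A6, the first factor increases by $\delta$ when $z$ changes from $1-a$ to $a$. It is therefore at most $1-\delta$ at $z=1-a$. This gives (1), and A4 gives (2).

The censoring hazard in the cell $z=a$ identifies $G_a$. The event part of $\mathcal K(\mu_{az},G_a)$ on $(0,t]$ is $S_{G_a}d\mu_{az}$, and its total mass is $|\mu_{az}|$. These identify $\mu_{az}$, and then (1) identifies the rest.

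Conversely, given $X$, draw a binary $U$ independently of $Z$ with $\Pr(U=a)=|B_a|/(1-\delta)$. Set $A=Z$ with probability $\delta$ and $A=U$ otherwise. Independently given $(X,U)$, draw $T^a$ from $B_a/|B_a|$ if $U=a$, and from $\{(1-\delta)F^a-B_a\}/|B_{1-a}|$ otherwise. Draw $C$ from $G_A$. This model satisfies A1–A6 and has the required components. ∎

### S2. Proof of Theorem 2

Boundedness follows from C1, which bounds the denominators and cumulative hazards.

For a signed measure $\nu$, we have $d(S_\nu/S_H)=-(d\nu-S_\nu\,d\Lambda_H)/S_H$. Thus, in treatment group $a$ and for any censoring law $G$,
$$
\int Y_H\,d\mathcal K(\nu,G)=\nu(t)+b(\nu,G;H),\qquad
b(\nu,G;H)=S_H(t)\int_0^t\left(1-\frac{S_G}{S_{\hat G_a}}\right)d\left(\frac{S_\nu}{S_H}\right). \tag{6}
$$
The function $b$ is linear in $\nu$ and vanishes at $\nu=H$. The variation of $S_{\nu-H}/S_H$ on $[0,t]$ is at most $2|\nu-H|/S_H(t)$. Therefore
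$$
|b(\nu,G;H)|\le2c^{-1}|G-\hat G_a|\,|\nu-H|. \tag{7}
$$

Let $H_{az}$ be the working measure in cell $(a,z)$, and put
$$
b_z=\sum_ab(\mu_{az},G_a;H_{az}),\qquad e_z=E_P(Y_H-\hat\Psi_XA-\hat m\mid Z=z,X).
$$
By (6) and (1), $|e_z|\lesssim d_\mu+|b_z|$ and $e_1-e_0=\delta(\Psi_X-\hat\Psi_X)+b_1-b_0$. Consequently,
$$
E_P(\phi_H\mid X)-\Psi_X=\left(\frac\delta{\hat\delta}-1\right)(\Psi_X-\hat\Psi_X)+\frac{b_1-b_0}{\hat\delta}+\frac{\gamma_1-\hat\gamma_1}{\hat\delta}\left(\frac{e_1}{\hat\gamma_1}+\frac{e_0}{\hat\gamma_0}\right).
$$
For $H_{az}=\hat\mu_{az}$, (7) gives $|b_z|\lesssim d_Gd_\mu$. For $H_{az}=\hat F^a$, it gives $|b_z|\lesssim d_G$. In this second case the terms involving $B_a$ cancel, leaving
$$
b_1-b_0=\delta\{b(F^1,G_1;\hat F^1)-b(F^0,G_0;\hat F^0)\}=O(d_Gd_F).
$$
Integration over $X$ and Cauchy–Schwarz prove (3) and (4).

For the variance, integrate $d(u_H/S_{\hat G_A})=(u_H/S_{\hat G_A})(d\Lambda_H+d\Lambda_{\hat G_A})$ up to $\tilde T\wedge t$. This gives
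$$
Y_H=1-\frac{1(\tilde T=\infty)}{S_{\hat G_A}(t)}-\int_0^t\frac{u_H}{S_{\hat G_A}}\,dM^0_{\hat G_A}.
$$
Hence
$$
W:=\phi_{\rm cf}-\phi_{\rm obs}=\int_0^tw_{AZ}\,dM^0_{\hat G_A},\qquad
w_{az}=\frac{2z-1}{\hat\gamma_z\hat\delta}\cdot\frac{u_{\hat\mu_{az}}-u_{\hat F^a}}{S_{\hat G_a}}. \tag{8}
$$
Under $\hat P$ and given $(X,Z,A)$, the martingales $M^0_{\hat G_A}$ and $M^1_{\hat\mu_{AZ}}$ are orthogonal. The score $\phi_{\rm obs}$ is a constant plus an integral against the second. Thus
$$
E_{\hat P}(W\mid X,Z,A)=0,\qquad E_{\hat P}(W\phi_{\rm obs})=0,\qquad E_{\hat P}W^2=E_{\hat P}\int_0^t w_{AZ}^2\,dN^0=\Gamma, \tag{9}
$$
which proves the variance formula. ∎

### S3. Four lemmas

A *pair* consists of laws $P^+,P^-\in\mathcal M$ with the same covariate law. Its *average* is $Q=(P^++P^-)/2$, and its *value* is $\psi=\{\Psi(P^+)+\Psi(P^-)\}/2$. It is *$\epsilon$-admissible* if both laws belong to $\mathcal P(\epsilon)$ and satisfy $d_j(x)\le\epsilon_j$ for all $j$ and $x$.

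We write $\nu'=\{1+O(\eta)\}\nu$ when $d\nu'/d\nu-1$ is uniformly $O(\eta)$, and call this a relative perturbation. By C1, sufficiently small relative perturbations of $\hat P$ that respect the mass constraints remain in $\mathcal M$. They also satisfy C1 with constant $c/2$.

The first lemma is the familiar random-partition argument; compare Robins and Ritov (1997).

**Lemma 1.** *Let an $\epsilon$-admissible pair have average $Q$ and value $\psi$, and let $\hat P_X$ be atomless. For every bounded loss $\mathcal L(\mathrm{data},\psi)$ that is uniformly Lipschitz in $\psi$,*
$$
\sup_{P\in\mathcal P(\epsilon)}E_{P^n}\mathcal L\{\mathrm{data},\Psi(P)\}\ge E_{Q^n}\mathcal L(\mathrm{data},\psi).
$$

*Proof.* Partition the covariate space into $J$ cells of equal $Q$-probability, and give the cells independent fair signs $\sigma$. Let $P_\sigma$ use the conditional law of $P^+$ or $P^-$ according to the sign. Then $P_\sigma\in\mathcal P(\epsilon)$, and $\Psi(P_\sigma)$ has mean $\psi$ and variance at most $1/J$.

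When the $n$ covariates fall in distinct cells, their signs are independent. Hence $E_\sigma P_\sigma^n$ and $Q^n$ differ by $O(n^2/J)$ in total variation. Average the risk over $\sigma$ and let $J\to\infty$. ∎

Clipping estimators to $[-1,1]$ makes the lemma applicable to squared error. In particular, two admissible pairs with the same average and values $\psi,\psi'$ force a root-mean-square error of at least $|\psi-\psi'|/2$.

**Lemma 2.** *Let $S_\nu(t)S_G(t)>0$. For bounded $w$, put*
$$
\omega(v)=1(v\le t)w(v)-\int_0^{v\wedge t}w\,d\Lambda_G.
$$
*Then $\int\omega\,dG=0$, and $\mathcal K(\nu,\omega G)$ has density $\int_0^tw\,dM^0_G$ relative to $\mathcal K(\nu,G)$. The same holds with event and censoring times exchanged.*

*Proof.* Fubini's theorem gives $\int_{(0,s]}\omega\,dG=S_G(s)\int_0^sw\,d\Lambda_G$. The contribution at $\infty$ makes the total zero, so $S_{\omega G}(s)/S_G(s)=-\int_0^sw\,d\Lambda_G$. This is the density at an event at time $s$ and, with $s=t$, at $\infty$. At a censoring time $s$, the density is $\omega(s)$. These are the values of $\int_0^t w\,dM^0_G$. ∎

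The next lemma quantifies the representation of Tsiatis (1975).

**Lemma 3.** *Let $\nu$ be a positive measure with $|\nu|\le1$, and let $G$ be a probability measure with $S_\nu(t)S_G(t)\ge c'>0$. Suppose $\xi$ has mass $|\nu|$ and density within $\eta\le1/2$ of one relative to $\mathcal K(\nu,G)$. Then $\xi=\mathcal K(\nu',G')$ for a measure $\nu'=\{1+O(\eta)\}\nu$ of mass $|\nu|$ and a probability measure $G'=\{1+O(\eta)\}G$. The constants depend only on $c'$.*

*Proof.* For $s\le t$, define $\Lambda'_j(ds)=\xi(ds,\Delta=j)/\xi(\tilde T\ge s)$. Then $\Lambda'_1=\{1+O(\eta)\}\Lambda_\nu$ and $\Lambda'_0=\{1+O(\eta)\}\Lambda_G$. The original hazards have total mass at most $\log(1/c')$.

Set $S_{\nu'}=|\nu|e^{-\Lambda'_1}$ and $S_{G'}=e^{-\Lambda'_0}$. The measure $\mathcal K(\nu',G')$ has the mass and cause-specific hazards of $\xi$, so it equals $\xi$. The relative bounds follow from $d\nu'=S_{\nu'}d\Lambda'_1$ and $\nu'\{\infty\}=S_{\nu'}(t)$, and likewise for $G'$. ∎

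The main construction produces any small change in the follow-up law by coupling treatment selection with censoring.

**Lemma 4.** *Let $P_*\in\mathcal M$ satisfy C1 with constant $c/2$. Let $dQ=(1+k)\,dP_*$, where $|k|\le\eta$ and $E_{P_*}(k\mid X,Z,A)=0$. If $\alpha>0$ and $\eta/\alpha$ are small enough in terms of $c$, then $Q$ is the average of a pair that shares $P_X,\gamma,\delta$ with $P_*$. Its components $F^a$, $B_a$ and $G_a$ are relative perturbations of those of $P_*$, of orders $\eta$, $\alpha$ and $\eta/\alpha$, respectively.*

*If $P_*=\hat P$, the value of the pair is $E_Q\phi_{\rm cf}+O(\eta^2/\alpha)$.*

*Proof.* Unmarked components are those of $P_*$. Let $\xi_{az}=(1+k)\mathcal K(\mu_{az},G_a)$, which has mass $|\mu_{az}|$. Since $\mu_{az}\le F^a$ and $\delta\ge c/2$,
$$
\xi_{aa}-\xi_{a,1-a}=\{1+O(\eta)\}\,\mathcal K(\delta F^a,G_a).
$$
Two applications of Lemma 3 give
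$$
\xi_{aa}-\xi_{a,1-a}=\mathcal K(\delta F'_a,G'_a),\qquad \xi_{a,1-a}=\mathcal K(B'_a,G''_a).
$$
All primed measures are mass-preserving relative perturbations of order $\eta$.

Put $\alpha_a=(2a-1)\alpha/|B_a|$. Give both members of the pair the counterfactual laws $F'_a$, and set
$$
B_a^\pm=(1\pm\alpha_a)B'_a,\qquad G_a^\pm=G'_a\pm(G''_a-G'_a)/\alpha_a.
$$
The mass constraints hold because $\sum_a\alpha_a|B_a|=0$. The perturbations have the stated sizes, so both laws belong to $\mathcal M$.

The average of $G_a^\pm$ is $G'_a$, and the average of $(1\pm\alpha_a)G_a^\pm$ is $G''_a$. By bilinearity, the average conditional law in cell $(a,z)$ is
$$
\mathcal K(B'_a,G''_a)+1(z=a)\,\mathcal K(\delta F'_a,G'_a)=\xi_{az}.
$$
For the last claim, apply (4) to both members, using $d_\gamma=d_\delta=0$. ∎

Below, $\kappa>0$ denotes a sufficiently small constant depending only on $\hat P$.

### S4. Proof of Theorem 4(a) and Theorem 3

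*Theorem 4(a).* Let $\eta=\kappa^2\min(\epsilon_F,\epsilon_G\epsilon_\mu,\epsilon'_G\epsilon'_\gamma)$, which we may assume is positive. Put $dQ=(1+\eta W)\,d\hat P$. We represent $Q$ in two ways.

Lemma 4 with $\alpha=\kappa\epsilon_\mu$ gives an $\epsilon$-admissible pair, because $\eta/\alpha\le\kappa\epsilon_G$. By (9), its value is $\Psi(\hat P)+\eta\Gamma+O(\kappa\eta)$.

Next, by (8) and Lemma 2, the conditional law of $Q$ in cell $(a,z)$ is $\mathcal K(\hat\mu_{az},G_{az})$ for probability measures $G_{az}=\{1+O(\eta)\}\hat G_a$. Let $\alpha'=\kappa\epsilon'_\gamma$. Keep $\hat P_X$ and $\hat\mu$, and set
$$
\gamma_1^\pm=\hat\gamma_1\pm\alpha',\qquad
G_a^\pm=\hat\gamma_0G_{a0}+\hat\gamma_1G_{a1}\pm\frac{\hat\gamma_0\hat\gamma_1}{\alpha'}(G_{a1}-G_{a0}).
$$
The average of $\gamma_z^\pm G_a^\pm$ is $\hat\gamma_zG_{az}$, so this pair also has average $Q$. It is $\epsilon'$-admissible because $\eta/\alpha'\le\kappa\epsilon'_G$, and its value is $\Psi(\hat P)$.

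The two values differ by at least $\eta\Gamma/2$. Lemma 1 completes the proof. ∎

*Theorem 3.* The upper bound follows from Theorem 2, the plug-in bias, and boundedness of the scores.

For the lower bound, Theorem 4(a) with $\epsilon'=\epsilon$ supplies the term $\min(\epsilon_F,\epsilon_G\epsilon_\mu,\epsilon_G\epsilon_\gamma)$. Since $\min(\epsilon_\mu,\epsilon_F+\epsilon_\gamma)\le\epsilon_F+\min(\epsilon_\mu,\epsilon_\gamma)$, four terms remain. Define signed measures of total mass zero by
$$
f_a(ds)=\{1(s\le t)-\hat F^a(t)\}\hat F^a(ds),\qquad g_a(ds)=\{1(s\le t)-\hat G_a(t)\}\hat G_a(ds).
$$
Note that $f_a(t)\ge c(1-c)$. Components not mentioned below remain at their fitted values.

*(i) The term $n^{-1/2}$.* Set $F^1=\hat F^1+\kappa n^{-1/2}f_1$. The ATE changes by order $n^{-1/2}$, and the chi-squared divergence from $\hat P$ is at most $\kappa^2/n$. The two-point testing bound applies.

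*(ii) The term $\min(\epsilon_F,\epsilon_\gamma\epsilon_\mu)$.* Choose nonnegative $\alpha\le\kappa\epsilon_\gamma$ and $\beta\le\kappa\epsilon_\mu$ with $\alpha\beta=\kappa^2\min(\epsilon_F,\epsilon_\gamma\epsilon_\mu)$. Set
$$
\gamma_1^\pm=\hat\gamma_1\pm\alpha,\qquad \mu_{1z}^\pm=\hat\mu_{1z}+\{\pm\beta-(2z-1)\alpha\beta/\hat\gamma_z\}f_1.
$$
The average of $\gamma_z^\pm\mu_{az}^\pm$ is $\hat\gamma_z\hat\mu_{az}$, so the pair has average $\hat P$. Both members have $F^1=\hat F^1-\alpha\beta f_1/(\hat\delta\hat\gamma_0\hat\gamma_1)$. The pair is admissible, and its value differs from $\Psi(\hat P)$ by order $\alpha\beta$. Compare it with the pair $(\hat P,\hat P)$.

*(iii) The term $\epsilon_\delta\epsilon_F$.* With $\alpha=\kappa\epsilon_\delta$ and $\beta=\kappa\epsilon_F$, set
$$
\delta^\pm=(1\pm\alpha)\hat\delta,\qquad B_a^\pm=\frac{1-\delta^\pm}{1-\hat\delta}\hat B_a,\qquad F^{1,\pm}=\hat F^1+(\pm1-\alpha)\beta f_1.
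$$
Since $(1\pm\alpha)(\pm1-\alpha)$ averages to zero, this admissible pair has average $\hat P$. Its value is $\Psi(\hat P)-\alpha\beta E f_1(t)$. Compare it with $(\hat P,\hat P)$.

*(iv) The term $\epsilon_G\epsilon_F$.* We have $S_{f_a}/S_{\hat F^a}=S_{\hat F^a}(t)(1-1/S_{\hat F^a})$, and the analogous formula for $g_a$. Apply (6) with $G=\hat G_a+g_a$ and with $G=\hat G_a$, and subtract:
$$
I_a:=E\int Y_{\hat F^a}\,d\mathcal K(f_a,g_a)=-E\left[S_{\hat F^a}(t)^2S_{\hat G_a}(t)\int_0^t\left(\frac1{S_{\hat G_a}}-1\right)d\left(\frac1{S_{\hat F^a}}\right)\right].
$$
If $I_0=I_1=0$, then $\hat F^a\otimes\hat G_a$ almost surely gives no mass to $\{C<T\le t\}$. Both survival ratios in (5) then equal one at almost every censoring time, contradicting C2.

Fix $a$ with $I_a\ne0$, and set $F^{a,\pm}=\hat F^a\pm\kappa\epsilon_Ff_a$ and $G_a^\pm=\hat G_a\pm\kappa\epsilon_Gg_a$. This admissible pair has value $\Psi(\hat P)$. With $\eta=\kappa^2\epsilon_F\epsilon_G$, its average $Q$ differs from $\hat P$ by $\eta\hat\gamma_a\hat\delta\,\mathcal K(f_a,g_a)$ in the cell $Z=A=a$.

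Lemma 4 applies to $Q$ with $\alpha=\kappa\epsilon_\mu$. It gives a second admissible pair with average $Q$ and value $\Psi(\hat P)+(2a-1)\eta I_a+O(\kappa\eta)$. Lemma 1 gives the last term. ∎

### S5. Proof of Theorem 4(b)

For the lower bound, take $\epsilon_\mu=1$, $\epsilon_F=\epsilon_G=\sqrt\rho$ and $\epsilon_\gamma=\epsilon_\delta=0$. Take $\epsilon'_\gamma=\epsilon'_G=1$ and all other entries of $\epsilon'$ zero. Then $r(\epsilon)=\rho$ and $r(\epsilon')=0$, and part (a) gives a lower bound of order $\sqrt\rho$. Theorem 3 with $\epsilon_F=\epsilon_\mu=1$ and the other radii zero gives $n^{-1/2}$.

For the upper bound, suppose $r(\epsilon)\le\rho$. One of the one-step estimators has bias $O(\rho)$. Also $\epsilon_G\epsilon_F\le\rho$, so there are two cases:

- If $\epsilon_F\le\sqrt\rho$, the plug-in estimator has bias $O(\sqrt\rho)$.
- Otherwise $\epsilon_G\le\sqrt\rho$, and both one-step estimators have bias $O(\sqrt\rho)$.

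In either case, two of the three estimators have root-mean-square error $O(n^{-1/2}+\sqrt\rho)$. The median of three numbers lies between any two of them, so it obeys the same bound. ∎

### S6. Proof of Theorem 5

*Upper bound.* If $\lambda=0$, use $\hat\Psi_{\rm obs}$ and (3). If $\lambda>0$, the condition $\sqrt n\,r(\epsilon)\to0$ makes (4) of order $o(n^{-1/2})$.

The scores are bounded, and $\mathcal P(\epsilon)$ shrinks to $\hat P$ in total variation. By (9), $n$ times the variance of $q\hat\Psi_{\rm cf}+(1-q)\hat\Psi_{\rm obs}$ therefore tends uniformly to $V+q^2\Gamma$. For $\lambda=\infty$, take $q=1$. For finite $\lambda>0$, the limiting scaled squared bias is at most $K'(1-q)^2\lambda^2$. Minimizing the sum over $q$ gives $V+\Gamma\lambda^2/(\lambda^2+\Gamma/K')$.

*An efficient submodel.* Write
$$
D=\phi_{\rm obs}-\hat\Psi_X=j_{AZ}+\int_0^t\tilde w_{AZ}\,dM^1_{\hat\mu_{AZ}}.
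$$
Here $j_{az}$ depends only on $X$, and $\sum_aj_{az}|\hat\mu_{az}|=0$ by the definition of $\hat m$. Let $\omega_{az}$ be the function given by the event-time version of Lemma 2 for $\tilde w_{az}$. Keep $\hat\gamma$ and $\hat G$, and define $P_\theta$ by
$$
\mu_{az}=\{1+\theta(j_{az}+\omega_{az})\}\hat\mu_{az},\qquad dP_X=[1+\theta\{\hat\Psi_X-\Psi(\hat P)\}]\,d\hat P_X.
$$
By (1) and C1, all components change by relative order $|\theta|$. Thus $P_\theta\in\mathcal M$ for small $\theta$, and
$$
dP_\theta/d\hat P=[1+\theta\{\hat\Psi_X-\Psi(\hat P)\}](1+\theta D).
$$
The score at zero is $\phi_{\rm obs}-\Psi(\hat P)$. By (3), this function is also a gradient, so it is the efficient influence function.

*Lower bound.* Suppose $\lambda>0$, and let $dQ_{\theta,\eta}=(1+\eta W)\,dP_\theta$. The censoring law under $P_\theta$ is $\hat G$, so $E_{P_\theta}(W\mid X,Z,A)=0$. Fix finite $h_1>0$ and $0<h_2<\kappa^2\lambda$, and restrict attention to $|\theta|\le h_1/\sqrt n$ and $|\eta|\le h_2/\sqrt n$.

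Apply Lemma 4 with $P_*=P_\theta$ and $\alpha=\kappa\epsilon_\mu$. For large $n$, $|\eta|/\alpha\le\kappa\epsilon_G$. The resulting pair has $d_\gamma=0$ and $d_\delta,d_F=O(n^{-1/2})$, so it is $\epsilon$-admissible for large $n$. By (4) and (9), its value is
$$
E_{Q_{\theta,\eta}}\phi_{\rm cf}+o(n^{-1/2})=\Psi(\hat P)+\theta V+\eta\Gamma+o(n^{-1/2}),
$$
uniformly over the rectangle.

The densities $dQ_{\theta,\eta}/d\hat P$ are polynomials in $(\theta,\eta)$ with bounded coefficients and are bounded away from zero. Their information matrix $I(\theta,\eta)$ tends uniformly to $\operatorname{diag}(V,\Gamma)$.

We use the van Trees inequality (Gill and Levit, 1995). For such a family and a smooth prior vanishing on the boundary, with information matrix $I_0$, every estimator of $v^\top(\theta,\eta)$ has Bayes risk at least $v^\top\{nEI(\theta,\eta)+I_0\}^{-1}v$. Independent cosine-squared priors on the two intervals give $I_0=n\pi^2\operatorname{diag}(h_1^{-2},h_2^{-2})$. Taking $v=(V,\Gamma)$ and using Lemma 1,
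$$
\liminf_n n\mathfrak R_n^2\{\mathcal P(\epsilon)\}\ge\frac{V^2}{V+\pi^2/h_1^2}+\frac{\Gamma^2}{\Gamma+\pi^2/h_2^2}.
$$
Let $h_1\to\infty$ and $h_2\uparrow\kappa^2\lambda$. For $\lambda=0$, the same argument with $P_\theta$ alone gives $V$. This proves (a).

*Part (b).* Since $\lambda=\infty$, the pair with average $Q_{0,h/\sqrt n}$ is eventually admissible for every fixed $h$. Call its value $\psi_n$. By (9) and Le Cam's third lemma, under this average,
$$
\sqrt n(\tilde\Psi-\psi_n)\Rightarrow N(-h\Gamma,V).
$$
Apply Lemma 1 with the loss $\min\{1,(\sqrt n|\tilde\Psi-\psi|-L)_+\}$. Let $n\to\infty$ and then $h\to\infty$. ∎
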